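# Limits of SINR Loss Estimation at Low Sample Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SINR loss of an adaptive filter compares its output SINR with the ideal value $\mathbf s'\mathbf R^{-1}\mathbf s$. This paper determines how well the ideal value can be estimated from $n$ Gaussian snapshots of dimension $p$, when $p/n\to\gamma>1$ and the spectrum of $\mathbf R$ lies in a known interval $[1,M]$. For a given steering vector, the minimax error has exact order $n^{-\omega/2}$, where $\omega=\omega(p/n,M)\in(0,1)$ is a ratio of elliptic integrals (Theorem 1). For a uniformly random steering vector it is $n^{-\min\{\omega,1/2\}}$, up to a logarithmic factor (Theorem 2). In the rank-$r$ spiked model with $M\ge1+\sqrt\gamma$ and a given steering vector, the exponent is $1/2$ for $r\ll\log n$ and $(2/\pi)\arctan\gamma^{-1/4}$ for $\log n\ll r\ll n$ (Theorem 3). Where these exponents are below $1/2$, the lower bounds also hold for the SINR loss of every filter whose normalized gain on the steering vector is bounded below. The upper bounds carry over if a vanishing fraction of the snapshots is held out (Theorem 4).

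## I. Introduction

An adaptive radar suppresses interference with a filter learned from target-free training snapshots. Since Reed, Mallett, and Brennan [1], such a filter has been judged by its normalized signal-to-interference-plus-noise ratio (NSINR). This is its output SINR divided by the ideal SINR available when the interference covariance is known. A designer who knows the NSINR knows how much could be gained from more training data or a better covariance model.

In space-time adaptive processing, the number of snapshots $n$ is often below the dimension $p$. Robinson, Malinas, and Hero [2] study this regime with $n$ and $p$ growing proportionally. They construct a filter whose conditional false-alarm and detection rates can be assessed from the data alone. They assume a uniformly random steering vector and a spiked covariance [3] of fixed rank, and they suggest relaxing the latter assumption. Under their two assumptions the ideal SINR tends to a known constant. Without them, a data-based assessment of the NSINR requires an estimate of the ideal SINR.

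When $p/n\to\gamma<1$, rescaling the sample version gives error $n^{-1/2}$ [4]. The closest work for $p>n$ concerns the equivalent problem of estimating the residual variance of a regression with unknown design covariance. Verzelen and Gassiat [5] show that consistent estimation is impossible when $p$ exceeds a power of $n$ larger than one. Kong and Valiant [6] give a consistent estimator for well-conditioned covariances, and lower bounds for $n$ polynomially smaller than $p$. Their degree-$k$ error bound carries a factor $k^{O(k)}$, so for $p\asymp n$ it decays more slowly than any power of $n$. Hong, Li, and Pan [7] recently proposed estimators of precision-matrix quadratic forms for $p>n$. Cheng, Chen, and Song [8] bound the SINR loss itself, in fixed dimension. We know of no earlier determination of the optimal estimation rate when $p/n\to\gamma>1$.

This paper finds that rate for Gaussian interference with spectrum in a known interval, and so marks how far the data-based assessment of [2] can be extended:

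- Theorem 1 gives the minimax error for a given steering vector, up to constants. It is polynomially slower than $n^{-1/2}$ for every $\gamma>1$.
- Theorem 2 shows that the random steering vector of [2] doubles the exponent, up to a ceiling of $1/2$.
- Theorem 3 gives the exponents in the spiked model. For a given steering vector, the exponent $1/2$ is lost once the rank grows faster than $\log n$.
- Theorem 4 transfers the slow rates to the NSINR.

Several ingredients are borrowed. Estimating polynomials in the covariance by sums over distinct samples is due to Kong and Valiant [6], [9]. Randomly rotated priors with matching moments appear in [5], and the pairing of polynomial approximation with moment matching goes back to [10]. Exponents arising from analytic continuation occur in [11], [12]. The new ingredients are a sharp variance bound at degree of order $\log n$, and a lower bound obtained by applying the same computation to the transposed data matrix.

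Section II sets up the problem. Sections III and IV state the results, Section V evaluates the exponents, and Section VI concludes. The longer proofs are in the appendices.

## II. Background

The training matrix $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ has independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ columns in $\mathbb C^p$. The cell under test has the same covariance. Its mean is $\mathbf 0$ when no target is present and $a\mathbf s$ otherwise, where the steering vector $\mathbf s$ is a known unit vector. A prime denotes conjugate transpose. For a filter $\mathbf w\ne\mathbf0$, put
$$
\theta=\mathbf s'\mathbf R^{-1}\mathbf s,\qquad \psi=\frac{|\mathbf w'\mathbf s|^2}{\mathbf w'\mathbf R\mathbf w},\qquad \eta=\frac\psi\theta .
$$
Then $|a|^2\theta$ is the ideal SINR, $|a|^2\psi$ is the output SINR, and $\eta$ is the NSINR. At a given false-alarm rate, the output SINR determines the conditional detection rate [2].

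Throughout, $n,p\to\infty$ with $\gamma_n:=p/n\to\gamma\in(1,\infty)$, and $M>1$ is fixed and known. The covariance classes are
$$
\mathcal C=\{\mathbf R:\mathbf I\preceq\mathbf R\preceq M\mathbf I\},\qquad 
\mathcal C_r=\{\mathbf R\in\mathcal C:\operatorname{rank}(\mathbf R-\mathbf I)\le r\}.
$$
All statements and proofs also cover real Gaussian data, with orthogonal matrices in place of unitary ones. We set $\beta=2$ in the complex case and $\beta=1$ in the real case. Constants $c,C>0$ do not depend on $n$ or $\mathbf R$, and inequalities are asserted for large $n$.

**Definition 1.** For a class $\mathcal A$ of covariances, the *minimax error* is
$$
\inf_{\hat\theta}\ \sup_{\mathbf R\in\mathcal A}\ \mathbb E\,|\hat\theta(\mathbf X,\mathbf s)-\theta| .
$$
It is written $\mathcal E_{\rm fix}(\mathcal A)$ when $\mathbf s$ is deterministic. It is written $\mathcal E_{\rm unif}(\mathcal A)$ when $\mathbf s$ is uniform on the sphere and independent of $\mathbf X$.

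For our classes, $\mathcal E_{\rm fix}$ does not depend on $\mathbf s$.

**Definition 2.** With $\sigma=\gamma^{-1/2}$ and $b=(1-1/M)\sigma$, let
$$
\omega(\gamma,M)=\int_b^{\sigma}\frac{dx}{\sqrt{x(x-b)(1-bx)}}\Bigg/\int_b^{1}\frac{dx}{\sqrt{x(x-b)(1-bx)}} .\tag{1}
$$
We write $\omega_n=\omega(\gamma_n,M)$.

The function $\omega$ is smooth and takes values in $(0,1)$.

## III. Optimal Estimation of the Ideal SINR

**Theorem 1.** *There are constants $c,C>0$, depending only on $\gamma$ and $M$, such that*
$$
c\,n^{-\omega_n/2}\le\mathcal E_{\rm fix}(\mathcal C)\le C\,n^{-\omega_n/2}.
$$

*Proof.* See Appendices C and E. ∎

The exponent arises as follows. For a polynomial $f$ of degree $O(\log n)$, the form $\mathbf s'f(\mathbf R)\mathbf s$ has an unbiased estimator. Its error is at most of order $n^{-1/2}$ times the maximum of $|f|$ on the disc $|t-M|\le M\sqrt{\gamma_n}$. When $n<p$, this disc contains the pole of $1/t$. A polynomial close to $1/t$ on $[1,M]$ must then be large on the boundary circle. The trade-off is governed by the harmonic measure of that circle, seen from $0$, in the disc slit along $[1,M]$. This harmonic measure is $\omega_n$.

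*Remark 1.* If $\mathbf s$ is the first coordinate vector, $1/\theta$ is the residual variance of the first coordinate regressed on the others. Theorem 1 therefore gives the minimax rate for the noise variance in Gaussian regression with $p/n\to\gamma>1$, when the joint covariance of response and design is known only to lie in $\mathcal C$.

A random steering vector helps, because $\theta$ is then close to a normalized trace.

**Theorem 2.** *There are constants $c,C>0$, depending only on $\gamma$ and $M$, such that*
$$
c\left(n^{-1/2}+\frac{n^{-\omega_n}}{\log n}\right)\le\mathcal E_{\rm unif}(\mathcal C)\le C\left(n^{-1/2}+n^{-\omega_n}\log n\right).
$$

*Proof.* See Appendices C and E. ∎

The covariances that force the exponent $\omega_n$ have most of their eigenvalues equal to $M$. The obstruction persists for low-rank interference above a known noise floor, with an elementary exponent.

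**Theorem 3.** *Let $M\ge1+\sqrt\gamma$ and $\omega_*=(4/\pi)\arctan\gamma^{-1/4}$.*

*(a) If $1\le r=o(\log n)$, then $\mathcal E_{\rm fix}(\mathcal C_r)=n^{-1/2+o(1)}$.*

*(b) If $r/\log n\to\infty$ and $r=o(n)$, then $\mathcal E_{\rm fix}(\mathcal C_r)=n^{-\omega_*/2+o(1)}$.*

*(c) If $r=n^{\alpha+o(1)}$ with $0<\alpha<1$, then $\mathcal E_{\rm unif}(\mathcal C_r)=p^{-1}r^{\max\{1-\omega_*,\,1/2\}+o(1)}$.*

*Proof.* See Appendices C and E. ∎

The two terms in (c) exchange dominance at $\gamma=17+12\sqrt2$.

## IV. Performance Assessment of Adaptive Filters

A filter orthogonal to $\mathbf s$ has the known NSINR $0$, so some restriction is needed. Call $\mathbf w=\mathbf w(\mathbf X,\mathbf s)\neq\mathbf 0$ *nondegenerate* if, for some $c_0>0$, we have $|\mathbf w'\mathbf s|\ge c_0\|\mathbf w\|$ outside an event of probability $O(1/n)$, uniformly over the class. This holds for $\hat{\mathbf R}^{-1}\mathbf s$ whenever the condition number of the positive definite matrix $\hat{\mathbf R}$ is bounded outside such an event. Fixed diagonal loading and the estimator of [2] are examples.

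**Theorem 4.** *Consider the setting of Theorem 1, of Theorem 2 with $\omega(\gamma,M)<1/2$, or of Theorem 3(b). Let $\mathbf w$ be nondegenerate.*

*(a) The lower bound of that theorem holds for the minimax error in estimating $\eta$, with a constant that may depend on $c_0$.*

*(b) If $\mathbf w$ does not use the last $n_1=\lceil n/\log n\rceil$ snapshots, the upper bound holds for $\eta$ as well. Moreover, $\psi$ can then be estimated with mean error $O(\sqrt{\log n/n})$.*

*Proof.* Given $n_1$ snapshots independent of $\mathbf w$, average $|\mathbf w'\mathbf x|^2$ over them and clip the result to $[\|\mathbf w\|^2,M\|\mathbf w\|^2]$. Substituting this for $\mathbf w'\mathbf R\mathbf w$ gives $\hat\psi$ with $\mathbb E|\hat\psi-\psi|\le Cn_1^{-1/2}$. In all three settings, this error is negligible compared with the stated rate.

For (b), use $\hat\psi/\hat\theta$, with $\hat\theta$ clipped to $[1/M,1]$.

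For (a), clip any estimator $\hat\eta$ to $[c_0^2/M,1]$ and compute $\hat\psi$ from $n_1$ additional snapshots. Then $\hat\psi/\hat\eta$ estimates $\theta$ from $n+n_1$ snapshots, with error at most $C\,\mathbb E|\hat\eta-\eta|+Cn_1^{-1/2}$. The additional snapshots leave $\gamma$ unchanged and alter $\omega_n$ by $O(1/\log n)$. The lower bound for $\theta$ therefore keeps its order. ∎

Thus, with a small holdout, the SINR that a filter achieves can be measured almost at the rate $n^{-1/2}$. In these settings its distance from the ideal SINR cannot.

## V. Numerical Values

The table evaluates (1) and $\omega_*$ to two decimals.

| $\gamma$ | $\omega$, $M=10$ | $\omega$, $M=100$ | $\omega$, $M=1000$ | $\omega_*$ |
|---|---|---|---|---|
| 1.25 | 0.66 | 0.26 | 0.08 | 0.96 |
| 2 | 0.44 | 0.15 | 0.05 | 0.89 |
| 4 | 0.33 | 0.11 | 0.03 | 0.78 |

For example, take $n=p/2$ and an eigenvalue spread of 20 dB. The error in Theorem 1 then decays roughly as $n^{-0.076}$. For fixed $\gamma$, formula (1) gives $\omega\asymp M^{-1/2}$ as $M\to\infty$.

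## VI. Conclusion

For Gaussian interference with spectrum in $[1,M]$ and $p/n\to\gamma>1$, the ideal SINR can be estimated consistently, and a harmonic measure determines the best exponent. The fixed rank and the random steering vector assumed in [2] each improve that exponent, by the amounts found above.

Open questions include the exact logarithmic factor in Theorem 2, the exponent when $r\asymp\log n$, adaptation to unknown $M$, and non-Gaussian interference. We have not addressed efficient computation of the estimators.

## Appendix A: The Extremal Functions

In the appendices, $\sigma=\gamma_n^{-1/2}$. We fix a background level $t_*\in\{M,1\}$ and change variables by
$$
z=\sigma(1-t/t_*),\qquad t(z)=t_*(1-z/\sigma),\qquad \frac1{t(z)}=\frac{\sigma}{t_*(\sigma-z)} .\tag{2}
$$
For $t_*=M$, the interval $[1,M]$ becomes $[0,b]$ with $b=(1-1/M)\sigma$. Let $\mathbb D$ be the unit disc and $T_K$ the Chebyshev polynomial of degree $K$.

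**Lemma 1.** *Let $I=[0,b]$ with $0<b<\sigma$, or $I=[-b,0]$ with $0<b<1$. Let $\omega_I$ be the value at $\sigma$ of the harmonic function on $\mathbb D\setminus I$ that equals $0$ on $I$ and $1$ on $\partial\mathbb D$. There are $\rho>1$ and an injective analytic function $J$ on $|z|<1/b$, real on the real axis and mapping $I$ increasingly onto $[-1,1]$, such that $g_K=T_K\circ J$ satisfies*
$$
|g_K|\le1\text{ on }I,\qquad |g_K|\asymp\rho^K\text{ on }\partial\mathbb D,\qquad |g_K|\le\rho^{2K}\text{ on }|z|<1/b,
$$
$$
g_K(\sigma)\asymp\rho^{K\omega_I},\qquad \frac{dg_K}{dz}(\sigma)\asymp K\rho^{K\omega_I}.
$$
*The constants are locally uniform in $(b,\sigma)$. For $I=[0,b]$, $\omega_I$ is the ratio in (1). For $I=[-b,0]$, $\omega_I\to(4/\pi)\arctan\sqrt\sigma$ as $b\uparrow1$.*

*Proof.* Let $\Phi$ map $\mathbb D\setminus I$ conformally onto an annulus $1<|\Phi|<\rho$, with $I$ corresponding to the inner circle. Normalize it to commute with conjugation and to be positive to the right of $I$. Then $\Phi(\sigma)=\rho^{\omega_I}$. Reflection in $\partial\mathbb D$ extends $\Phi$ injectively to $\{|z|<1/b\}\setminus I$, with $|\Phi|<\rho^2$.

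On the two sides of $I$, $\Phi$ takes conjugate values of modulus one. Hence $J=(\Phi+\Phi^{-1})/2$ extends analytically and injectively across $I$. The estimates follow from $g_K=(\Phi^K+\Phi^{-K})/2$.

For $I=[0,b]$, the Schwarz–Christoffel integral $\int_b^z[x(x-b)(1-bx)]^{-1/2}dx$ maps the upper half-plane onto a rectangle. It sends $[0,b]$ and $[1/b,\infty]$ to opposite sides. By the symmetry $z\mapsto1/\bar z$, it sends the unit semicircle to the midline between them. This gives (1). It also shows that $\rho$ and $\Phi$ depend continuously on $b$, and the same follows for $[-b,0]$ by reflection.

On $\mathbb D\setminus(-1,0]$, the harmonic measure of the circle is $(4/\pi)\operatorname{Re}\arctan\sqrt z$. At $\sigma$, this differs from $\omega_{[-b,0]}$ by at most the harmonic measure of $[-1,-b]$ in that domain, which tends to zero. ∎

## Appendix B: A Second-Moment Bound

Let $\mathbf Y_1,\dots,\mathbf Y_N$ be independent copies of $\mathbf I-\mathbf g\mathbf g'$, where $\mathbf g$ is standard Gaussian in dimension $d$. Write $N_{(j)}=N(N-1)\cdots(N-j+1)$. For a walk $\mathbf i=(i_0,\dots,i_j)\in\{1,\dots,d\}^{j+1}$ with $1\le j\le N$, put
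$$
Y(\mathbf i)=\frac1{N_{(j)}}\sum_{\ell_1,\dots,\ell_j\text{ distinct}}(\mathbf Y_{\ell_1})_{i_0i_1}\cdots(\mathbf Y_{\ell_j})_{i_{j-1}i_j}.
$$
These variables are centered, and those of different lengths are uncorrelated. Let
$$
P(\mathbf i)=\prod_{l=1}^{j-1}(1+2k_l),
$$
where $k_l$ counts the occurrences of $i_l$ in the list $i_0,i_j,i_1,\dots,i_{l-1}$.

**Lemma 2.** *For unit vectors $\mathbf u,\mathbf v$, there are weights $q(i,k)\ge0$ of total mass at most $2$ such that, for all $j$ and all arrays $\varphi$,*
$$
\mathbb E\Big|\sum_{\mathbf i}\bar u_{i_0}v_{i_j}\varphi(\mathbf i)Y(\mathbf i)\Big|^2\le\frac2{N_{(j)}}\sum_{\mathbf i}q(i_0,i_j)|\varphi(\mathbf i)|^2P(\mathbf i)^2,\tag{3}
$$
$$
\mathbb E\Big|\sum_{\mathbf i:\,i_0=i_j}\varphi(\mathbf i)Y(\mathbf i)\Big|^2\le\frac{2j}{N_{(j)}}\sum_{\mathbf i:\,i_0=i_j}|\varphi(\mathbf i)|^2P(\mathbf i)^2.\tag{4}
$$
*For fixed endpoints and numbers $0\le\kappa_i\le\kappa$,*
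$$
\sum_{i_1,\dots,i_{j-1}}P(\mathbf i)^2\prod_{l=1}^{j-1}\kappa_{i_l}^2\le\Big(\sum_i\kappa_i^2+8j^2\kappa^2\Big)^{j-1}.\tag{5}
$$

*Proof.* The entries of $\mathbf Y_1$ satisfy $\mathbb E\,Y_{ik}\bar Y_{lm}=\delta_{il}\delta_{km}$, plus $\delta_{im}\delta_{kl}$ in the real case. Hence
$$
0\le\mathbb E\,Y(\mathbf i)\overline{Y(\mathbf k)}\le m(\mathbf i,\mathbf k)/N_{(j)}.
$$
Here $m(\mathbf i,\mathbf k)=m(\mathbf k,\mathbf i)$ counts the ways to reorder and orient the labelled edges of $\mathbf i$ so as to obtain the walk $\mathbf k$. By parity of the vertex degrees, such a traversal is closed exactly when $\mathbf i$ is.

A traversal is determined by its first half-edge and by the pairing of incoming with outgoing half-edges at each vertex. For a closed traversal, pair the last half-edge with the first. A vertex of degree $2k$ or $2k-1$ admits $(2k-1)!!$ maximal pairings, so there are at most $P(\mathbf i)$ pairings in all. An open walk therefore has at most $2P(\mathbf i)$ traversals. A closed walk has at most $2jP(\mathbf i)$, of which at most $2kP(\mathbf i)\le2P(\mathbf i)^2$ start at a given vertex of degree $2k$.

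Expand the squares and use $2|xy|\le|x|^2+|y|^2$ with the symmetry of $m$. This proves (4). It also bounds the open walks in (3), with $q(i,k)=|u_i|^2|v_k|^2$ for $i\ne k$.

For the closed walks in (3), put $q(i,i)=|u_iv_i|$, so that $\sum_iq(i,i)\le1$. Apply the same inequality to the factors $\varphi$ only. Their contribution is at most
$$
\frac1{N_{(j)}}\sum_{\mathbf i\text{ closed}}q(i_0,i_0)|\varphi(\mathbf i)|^2\sum_{\mathbf k}q(k_0,k_0)\,m(\mathbf i,\mathbf k),
$$
and the inner sum is at most $2P(\mathbf i)^2$.

For (5), sum over $i_{j-1},\dots,i_1$ in that order. At each step the preceding list has at most $j$ entries, so the sum is at most $\sum_i\kappa_i^2+(4j+4j^2)\kappa^2$. ∎

## Appendix C: Proofs of the Upper Bounds

Let $f(t)=\sum_kf_kt^k=F(z)$ be a real polynomial of degree at most $D=O(\log n)$. Define the unbiased estimator of $f(\mathbf R)$
$$
\hat{\mathbf F}=f_0\mathbf I+\sum_{k\ge1}\frac{f_k}{n_{(k)}}\sum_{\ell_1,\dots,\ell_k\text{ distinct}}\mathbf x_{\ell_1}\mathbf x_{\ell_1}'\cdots\mathbf x_{\ell_k}\mathbf x_{\ell_k}' .
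$$
Let $z_1,\dots,z_p$ be the images under (2) of the eigenvalues of $\mathbf R\in\mathcal C$. Write $\|F\|_\Gamma$ for the maximum of $|F|$ on a contour $\Gamma$.

**Lemma 3.** *Let a fixed simple contour $\Gamma$ enclose all the $z_i$, at distance bounded below. Put $\kappa_i=(\sigma-z_i)/\operatorname{dist}(z_i,\Gamma)$, and suppose that $\sum_i\kappa_i^2\le(1+\varepsilon)n$ with $\varepsilon\ge0$. Then*
$$
\operatorname{Var}(\mathbf s'\hat{\mathbf F}\mathbf s)\le CD(1+\varepsilon)^D\|F\|_\Gamma^2/n,\qquad 
\operatorname{Var}(\operatorname{tr}\hat{\mathbf F})\le CD^2(1+\varepsilon)^D\|F\|_\Gamma^2.\tag{6}
$$
*If $t_*=M$ and $\Gamma=\partial\mathbb D$, then $\varepsilon=0$ is admissible, and*
$$
\operatorname{Var}(\mathbf s'\hat{\mathbf F}\mathbf s)\le C\|F\|_{\partial\mathbb D}^2/n.\tag{7}
$$

*Proof.* Work in an eigenbasis of $\mathbf R$ and substitute $\mathbf x_\ell\mathbf x_\ell'=\mathbf R-\mathbf R^{1/2}\mathbf Y_\ell\mathbf R^{1/2}$. The $j$th divided difference of $t^k$ is the sum of all monomials of degree $k-j$ in its arguments. The terms of $\hat F_{i_0i_j}$ with $j$ factors $\mathbf Y$ therefore add up to $\sum_{i_1,\dots,i_{j-1}}\varphi(\mathbf i)Y(\mathbf i)$, where
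$$
\varphi(\mathbf i)=F[z_{i_0},\dots,z_{i_j}]\sqrt{(\sigma-z_{i_0})(\sigma-z_{i_j})}\prod_{l=1}^{j-1}(\sigma-z_{i_l}).
$$
Cauchy's formula for divided differences gives $|\varphi(\mathbf i)|\le C\|F\|_\Gamma\prod_{l=1}^{j-1}\kappa_{i_l}$. Since $n_{(j)}\ge cn^j$ for $j\le D$, Lemma 2 gives (6).

Now let $t_*=M$ and $\Gamma=\partial\mathbb D$. Then $z_i\in[0,b]$ and $\sigma-z_i\le\sigma(1-z_i)$. Thus $\kappa_i\le\sigma$ and $\sum_i\kappa_i^2\le n$.

In (3), write $P^2=1+(P^2-1)$. By (5), the second part contributes at most
$$
C\|F\|_\Gamma^2\sum_{j\le D}\frac{\sigma^{2j}}{n^j}\left[(p+8j^2)^{j-1}-p^{j-1}\right]\le C\|F\|_\Gamma^2D^4/n^2 .
$$
In the first part, regard the interior indices as an independent uniform sequence, and note that $\sigma^{2j}p^{j-1}/n^j=1/p$. It then suffices to prove, for all $x,y,\zeta_1,\zeta_2,\dots\in[0,b]$, that
$$
\sum_{l\ge0}|F[x,y,\zeta_1,\dots,\zeta_l]|^2\prod_{k\le l}(1-\zeta_k)^2\le C\|F\|_\Gamma^2.\tag{8}
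$$

Let $\|\cdot\|_2$ be the $\ell^2$ norm of the Taylor coefficients, and let $SG=(G-G(0))/z$. Since $G[\zeta,\cdot]=\sum_{k\ge0}\zeta^kS^{k+1}G$,
$$
(1-\zeta)^2\|G[\zeta,\cdot]\|_2^2\le\|SG\|_2^2=\|G\|_2^2-|G(0)|^2.\tag{9}
$$
Set $G_1=F[x,y,\cdot]$ and $G_{l+1}=(1-\zeta_l)G_l[\zeta_l,\cdot]$. By (9),
$$
\sum_l|G_l(0)|^2\le\|G_1\|_2^2\le C\|F\|_\Gamma^2 .
$$
For $l\ge1$, the $l$th term of (8) is the squared modulus of
$$
(1-\zeta_l)G_l(\zeta_l)=(1-\zeta_l)G_l(0)+\zeta_lG_{l+1}(0).
$$
The term $l=0$ is bounded by Cauchy's formula. This proves (8), and hence (7). ∎

Given a real polynomial $g$ with $g(\sigma)\neq0$, we use the polynomial
$$
F(z)=\frac{\sigma}{t_*}\,\frac{1-g(z)/g(\sigma)}{\sigma-z},\qquad\text{for which}\qquad f(t)-\frac1t=-\frac{g(z)}{t\,g(\sigma)}.\tag{10}
$$
We also use the standard bound, for uniform $\mathbf s$ and Hermitian $\mathbf A$,
$$
\mathbb E\left|\mathbf s'\mathbf A\mathbf s-p^{-1}\operatorname{tr}\mathbf A\right|^2\le2\|\mathbf A\|_{\rm F}^2/p^2,\tag{11}
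$$
with $\mathbf A=\mathbf R^{-1}-\mathbf I/t_*$.

*Theorems 1 and 2.* Take $t_*=M$ and $I=[0,b]$. Let $g$ be the Taylor polynomial of $g_K$ of degree $D=CK$. By Lemma 1, for large $C$ it is within $1$ of $g_K$ on $\overline{\mathbb D}$. Then (10) gives
$$
\max_{[1,M]}|f-1/t|\le C\rho^{-K\omega_n},\qquad\|F\|_{\partial\mathbb D}\le C\rho^{K(1-\omega_n)}.
$$
For Theorem 1, take $\rho^K\asymp\sqrt n$ and $\hat\theta=\mathbf s'\hat{\mathbf F}\mathbf s$, and apply (7). For Theorem 2, take $\rho^K\asymp n$ and $\hat\theta=p^{-1}\operatorname{tr}\hat{\mathbf F}$, and apply (6) and (11). ∎

*Theorem 3(a).* We fit moments, as in [13]. There is a probability measure $\nu$ on $[1,M]$, with at most $r+1$ atoms, such that $\mathbf s'\mathbf R^k\mathbf s=\int t^kd\nu$ for all integers $k$. By (7), its moments of order up to $2r+1$ can be estimated with mean maximal error at most $C^r/\sqrt n$. Choose a measure $\hat\nu$ of the same kind that fits these estimates to within $1/n$ of the best possible maximal error.

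On the atoms $\tau_l$ of $\hat\nu-\nu$, of which there are at most $2r+2$, the function $1/t$ equals $[1-\prod_l(1-t/\tau_l)]/t$. This polynomial has degree at most $2r+1$, and the absolute values of its coefficients sum to at most $4^{r+1}$. Hence $\int t^{-1}d\hat\nu$ has mean error at most $C^r/\sqrt n=n^{-1/2+o(1)}$. ∎

*Theorem 3(b) and (c).* Take $t_*=1$, so that every $z_i$ lies in $[-M,0]$ and all but $r$ vanish. Fix $\delta\in(0,\omega_*)$ and a large constant $K$. Put $A=e^{K\pi/2}$ and
$$
H(z)=\tfrac14(1+z)\cosh\left(2K\arctan\sqrt z\right).
$$
This function is analytic in $\mathbb D$. It is bounded by $A/2$ there and by $1/4$ on $(-1,0]$, and $H(\gamma^{-1/2})\ge A^{\omega_*}/8$. It extends continuously to $E=\overline{\mathbb D}\cup[-M,-1]$, with the value zero on the added segment.

Mergelyan's theorem [14, Theorem 20.5] states that a function continuous on a compact set with connected complement, and analytic in its interior, is a uniform limit of polynomials. For large $K$, it yields a real polynomial $Q$ such that:

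- $|Q|\le A$ on $\overline{\mathbb D}$;
- $|Q|\le1$ on a thin closed rectangle $\mathcal N$ whose interior contains $[-M,0]$;
- $Q(\sigma)\ge A^{\omega_*-\delta}$ for large $n$.

Use $g=Q^L$ in (10), put $\Lambda=A^L$, and let $\Gamma$ be the boundary of $\overline{\mathbb D}\cup\mathcal N$. Then
$$
\max_{[1,M]}|f-1/t|\le\Lambda^{-\omega_*+\delta},\qquad\|F\|_\Gamma\le C\Lambda^{1-\omega_*+\delta},\qquad\sum_i\kappa_i^2\le n+Cr .
$$
Since $r=o(n)$, the factors involving $D$ in (6) are $n^{o(1)}$ whenever $L=O(\log n)$.

For (b), take $\Lambda\asymp\sqrt n$ and $\hat\theta=\mathbf s'\hat{\mathbf F}\mathbf s$. The error is at most $n^{-(\omega_*-\delta)/2+o(1)}$.

For (c), take $\Lambda\asymp r$ and $\hat\theta=p^{-1}\operatorname{tr}\hat{\mathbf F}+1-f(1)$. Only the spikes contribute to the bias. By (6) and (11), the error is at most $(r^{1-\omega_*+\delta+o(1)}+C\sqrt r)/p$.

In both cases $\delta$ is arbitrary. ∎

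## Appendix D: Indistinguishable Covariances

Let $\mathbf T=\operatorname{diag}(t_i)$, and let $\mathbf c$ be a unit vector with coordinates $\sqrt{\pi_i}$. We call $\pi_i$ the *weight* of coordinate $i$.

For fixed $\mathbf s$, consider the prior $\mathbf R=\mathbf O\mathbf T\mathbf O'$, where $\mathbf O$ is uniform among the unitary matrices with $\mathbf O\mathbf c=\mathbf s$. Under this prior, $\theta=\sum_i\pi_i/t_i$ is constant. Moreover,
$$
\mathbf y:=\mathbf X'\mathbf s=\sum_{i=1}^p\sqrt{\pi_it_i}\,\mathbf g_i,\qquad\mathbf W:=\mathbf X'\mathbf X=\sum_{i=1}^pt_i\mathbf g_i\mathbf g_i',
$$
where the $\mathbf g_i$ are independent standard Gaussian vectors of dimension $n$.

The law of $\mathbf X$ is invariant under the unitary matrices fixing $\mathbf s$, and $(\mathbf y,\mathbf W)$ determines its orbit. So the total variation distance between two such mixtures equals that between the laws of $(\mathbf y,\mathbf W)$. When $\mathbf s$ is uniform and $\mathbf O$ is an independent Haar matrix, the same holds for the data $(\mathbf X,\mathbf s)$ with $\mathbf W$ alone.

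Fix $b_0<1$. Let $\zeta_1,\dots,\zeta_K\in[-b_0,b_0]$ be nodes with $K=O(\log n)$ and $t(\zeta_k)\in[1,M]$. Let $e_k$ be real numbers with $\sum_k|e_k|\le C$. Put
$$
\mu_j=\sum_ke_k\zeta_k^j,\qquad\|\mu\|^2=\sum_{j\ge0}\mu_j^2 .
$$

**Lemma 4.** *Consider either of the following smooth paths, indexed by $\lambda\in[0,1]$. In both, the unlisted diagonal entries of $\mathbf T$ equal $t_*$.*

*(a) The nodes are fixed, and each $t(\zeta_k)$ occurs twice. Its first copy has a weight with constant derivative $e_k$. One background coordinate has the remaining weight $\pi_0\ge1/2$, and all other weights vanish. Then the laws of $(\mathbf y,\mathbf W)$ at the two ends are within $C\sqrt n\,\|\mu\|+1/n$ in total variation.*

*(b) Each $t(\zeta_k)$ occurs $m\geq1$ times, where $mK\le p/\log n$, and $d\zeta_k/d\lambda=e_k(\lambda)$. Then the laws of $\mathbf W$ at the two ends are within $Cm\sqrt{\log n}\,\sup_\lambda\|\mu\|+1/n$.*

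*Proof.* We represent the derivative of the law along the path by a random variable with small mean absolute value. Divide $\mathbf T$ by $t_*$, so that the background is $1$ and the $k$th node has variance $1-x_k$, where $x_k=\zeta_k/\sigma$.

*Step 1: the Laplace transform.* For positive definite $\boldsymbol\Theta$ and any vector $\mathbf h$, let
$$
Z=\exp\left\{\tfrac\beta2\left(-\operatorname{tr}\boldsymbol\Theta\mathbf W+2\operatorname{Re}\mathbf h'\mathbf y\right)\right\}.
$$
In (b), take $\mathbf h=\mathbf0$ and regard every coordinate as having weight zero. Gaussian integration gives
$$
\log\mathbb EZ=\frac\beta2\sum_i\left[\pi_it_i\,\mathbf h'(\mathbf I+t_i\boldsymbol\Theta)^{-1}\mathbf h-\log\det(\mathbf I+t_i\boldsymbol\Theta)\right].
$$
Put $\mathbf B=\boldsymbol\Theta(\mathbf I+\boldsymbol\Theta)^{-1}$ and $\tilde{\mathbf h}=(\mathbf I+\boldsymbol\Theta)^{-1}\mathbf h$. Since $\mathbf I+(1-x)\boldsymbol\Theta=(\mathbf I+\boldsymbol\Theta)(\mathbf I-x\mathbf B)$,
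$$
\frac d{d\lambda}\log\mathbb EZ=
\begin{cases}
-\frac\beta2\sum_ke_kx_k\,\tilde{\mathbf h}'(\mathbf I-x_k\mathbf B)^{-1}\tilde{\mathbf h}&\text{in (a)},\\[4pt]
\frac{\beta m}{2\sigma}\sum_ke_k\operatorname{tr}\mathbf B(\mathbf I-x_k\mathbf B)^{-1}&\text{in (b)}.
\end{cases}\tag{12}
$$

*Step 2: representing the derivative.* Write $\tilde{\mathbb E}[\cdot]=\mathbb E[Z\,\cdot]/\mathbb EZ$. Under $\tilde{\mathbb E}$, the $\mathbf g_i$ remain independent and Gaussian. Their covariances are $(\mathbf I+t_i\boldsymbol\Theta)^{-1}$ and their means are $\sqrt{\pi_it_i}(\mathbf I+t_i\boldsymbol\Theta)^{-1}\mathbf h$. The matrix $\mathbf I-\mathbf g_i\mathbf g_i'$ therefore has tilted mean

- $\mathbf B$, for a background coordinate of weight zero;
- $\mathbf B-\pi_0\tilde{\mathbf h}\tilde{\mathbf h}'$, for the weighted background coordinate, whose matrix we call $\mathbf Y_0$;
- $(1-x_k)\mathbf B(\mathbf I-x_k\mathbf B)^{-1}$, for a chosen copy of the $k$th node with weight zero, whose matrix we call $\mathbf Y^{[k]}$.

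Let $N$ be the number of background coordinates of weight zero. Let $\mathbf U_j$ be the average of the products of $j$ of their matrices, over ordered tuples of distinct coordinates, with $\mathbf U_0=\mathbf I$. Then $\tilde{\mathbb E}\mathbf U_j=\mathbf B^j$.

Choose $D=O(\log n)$ with $b_0^D\le n^{-5}$. For $l=0,1$, set
$$
\mathbf A_{k,l}=\sum_{j=0}^{D-1}x_k^j\,\mathbf U_{j+l}+\frac{x_k^D}{1-x_k}\,\mathbf U_{D-1+l}\mathbf Y^{[k]}.\tag{13}
$$
The finite geometric series gives exactly $\tilde{\mathbb E}\mathbf A_{k,l}=\mathbf B^l(\mathbf I-x_k\mathbf B)^{-1}$. Hence (12) equals $\tilde{\mathbb E}V_\lambda$, where
$$
V_\lambda=
\begin{cases}
-\frac\beta{2\pi_0}\operatorname{Re}\sum_ke_kx_k\left(\operatorname{tr}\mathbf A_{k,1}-\operatorname{tr}\mathbf Y_0\mathbf A_{k,0}\right)&\text{in (a)},\\[4pt]
\frac{\beta m}{2\sigma}\operatorname{Re}\sum_ke_k\operatorname{tr}\mathbf A_{k,1}&\text{in (b)}.
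\end{cases}
$$
Thus $\frac d{d\lambda}\mathbb EZ=\mathbb E[ZV_\lambda]$, and $V_\lambda$ does not depend on $(\boldsymbol\Theta,\mathbf h)$.

Integrate over $\lambda$ and use uniqueness of Laplace transforms. The difference of the two end laws is the signed measure
$$
E\mapsto\int_0^1\mathbb E\left[V_\lambda\mathbf 1\{(\mathbf y_\lambda,\mathbf W_\lambda)\in E\}\right]d\lambda,
$$
with $\mathbf y$ omitted in (b). The total variation distance is therefore at most $\sup_\lambda\mathbb E|V_\lambda|$.

*Step 3: bounding $V_\lambda$.* Apply Lemma 2 with dimension $d=n$, with $N$ matrices, and with $\varphi\equiv1$. Since $N\ge p(1-1/\log n)$, we have $(n/N)^j\le C\sigma^{2j}$ for $j\le D$. Summing (3) over pairs of coordinate vectors, and using (4) and (5), gives
$$
\mathbb E\|\mathbf U_j\|_{\rm F}^2\le Cn\sigma^{2j}\quad(j\ge0),\qquad\mathbb E|\operatorname{tr}\mathbf U_j|^2\le Cj\sigma^{2j}\quad(j\ge1).\tag{14}
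$$
Each of $\mathbf Y_0$ and $\mathbf Y^{[k]}$ has root mean square Frobenius norm $O(n)$. By independence, the last term of (13) contributes at most $Cn^{7/2}b_0^D\le1/n$ to $\mathbb E|V_\lambda|$.

In the other terms, $\sum_ke_kx_k^j=\sigma^{-j}\mu_j$. Entries of distinct $\mathbf U_j$ are orthogonal in $L^2$. Also, $\mathbb E|\operatorname{tr}\mathbf Y_0\mathbf A|^2\le2\,\mathbb E\|\mathbf A\|_{\rm F}^2$ for $\mathbf A$ independent of $\mathbf Y_0$. By (14), these terms have total second moment at most $Cn\|\mu\|^2$ in (a), and at most $Cm^2D\|\mu\|^2$ in (b). ∎

## Appendix E: Proofs of the Lower Bounds

We use the two-point bound. If the target is constant under each of two priors, its values differ by $\Delta$, and the data laws are within $1/2$ in total variation, then the two mean absolute errors sum to at least $\Delta/2$.

For the class $\mathcal C$, take $t_*=M$ and $I=[0,(1-1/M)\sigma]$, so that $\omega_I=\omega_n$. For $\mathcal C_r$, take $t_*=1$ and $I=[-b,0]$ with $b<1$ fixed. In the latter case $t(I)\subset[1,M]$ for large $n$, because $M\ge1+\sqrt\gamma$. By Lemma 1, $\omega_I$ is then as close to $\omega_*$ as we wish, once $b$ is near $1$ and $n$ is large. Below, a dot denotes $d/dz$.

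*Theorems 1 and 3(b).* The zeros $\zeta_1,\dots,\zeta_K$ of $g_K$ in $\mathbb D$ are simple and lie in $I$. Let $e_k$ be the residue of $\dot J/(4g_K)$ at $\zeta_k$. The derivative of $T_K$ has modulus at least $K$ at its zeros, so $\sum_k|e_k|\le1/4$. By the residue theorem,
$$
\mu_j=\frac1{2\pi i}\oint_{\partial\mathbb D}\frac{z^j\dot J(z)}{4g_K(z)}\,dz .
$$
Bessel's inequality and Lemma 1 give $\|\mu\|\le C\rho^{-K}$. Replacing $z^j$ by $1/(\sigma-z)$ in the integral gives
$$
\sum_k\frac{e_k}{\sigma-\zeta_k}=\frac{\dot J(\sigma)}{4g_K(\sigma)}+O(\rho^{-K}).
$$

Apply Lemma 4(a) with the weights $|e_k|+\lambda e_k$, whose sum is at most $1/2$. By (2), the values of $\theta$ at the two ends differ by
$$
\frac1{t_*}\left(\sigma\sum_k\frac{e_k}{\sigma-\zeta_k}-\mu_0\right)\ge c\rho^{-K\omega_I}
$$
for large $K$, since $\omega_I<1$.

Take the least $K$ with $\rho^K\ge C_1\sqrt n$, where $C_1$ is large enough that the total variation distance is at most $1/2$. The minimax error is then at least $cn^{-\omega_I/2}$. This proves the lower bound in Theorem 1. When $t_*=1$, the priors use only $2K=O(\log n)\le r$ spikes. Letting $b\uparrow1$ proves the lower bound in Theorem 3(b). ∎

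*Theorem 3(a).* Compare $\mathbf I$ with $\mathbf I+c_1n^{-1/2}\mathbf s\mathbf s'$ for small $c_1$. The Kullback–Leibler divergence is $O(c_1^2)$, and the values of $\theta$ differ by order $n^{-1/2}$. ∎

*Theorems 2 and 3(c).* We combine two bounds. The first is
$$
\mathcal E_{\rm unif}(\mathcal C_r)\ge c\sqrt r/p\qquad\text{whenever }r\to\infty\text{ and }r\le p/2.\tag{15}
$$
To prove it, let $\mathbf R=\mathbf I+(M-1)\mathbf P$, where $\mathbf P$ is a Haar projection of rank $r$. Write $\|\mathbf P\mathbf s\|=\sin\vartheta$, so that $\theta=1-(1-1/M)\sin^2\vartheta$.

The angle $\vartheta\in[0,\pi/2]$ has a log-concave density proportional to $\sin^{\beta r-1}\vartheta\,\cos^{\beta(p-r)-1}\vartheta$. Within $p^{-1/2}$ of its mode, $\sin^2\vartheta\asymp r/p$ and the second derivative of the log density is of order $-p$. On that interval the density is therefore at least $c\sqrt p$, and $|d\theta/d\vartheta|\asymp\sqrt{r/p}$.

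Given $\mathbf s$, the priors conditioned on the angles $\vartheta$ and $\vartheta+h$ can be coupled by a plane rotation, so that the covariances differ by $O(h)$ in Frobenius norm. The divergence between the data laws is then $O(nh^2)$. For $h=c_1n^{-1/2}$ with $c_1$ small, the two conditional errors sum to at least $c\sqrt r/p$. Integrating over $\vartheta$ proves (15). Taking $r=\lfloor p/2\rfloor$ also gives $\mathcal E_{\rm unif}(\mathcal C)\ge cn^{-1/2}$.

For the second bound, let $r$ be the rank in Theorem 3(c), or set $r=\lfloor p/\log n\rfloor$ for Theorem 2. Choose $K$ with $\rho^K\asymp r$, and put $m=\lfloor r/K\rfloor$.

Let $\zeta_k(\lambda)\in I$ be the $K$ roots of $g_K=\lambda/2$. Their velocities $e_k=1/(2\dot g_K(\zeta_k))$ are $O(1/K)$, and they are the residues of $1/(2g_K-\lambda)$. As before, $\|\mu\|\le C\rho^{-K}$. By Lemma 4(b), the end laws are within $C\sqrt{\log n}/K+1/n$ in total variation. This tends to zero because $K\asymp\log n$.

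By (2), the residue theorem and Lemma 1,
$$
\frac d{d\lambda}\frac{\operatorname{tr}\mathbf T^{-1}}p=\frac{m\sigma}{pt_*}\sum_k\frac{e_k}{(\sigma-\zeta_k)^2}
=\frac{m\sigma}{pt_*}\left[\frac{2\dot g_K(\sigma)}{(2g_K(\sigma)-\lambda)^2}+O(\rho^{-K})\right]\ge\frac{c\,r^{1-\omega_I}}p .
$$
The two-point bound and (11) now give
$$
\mathcal E_{\rm unif}\ge\left(c\,r^{1-\omega_I}-C\sqrt r\right)/p .
$$
Adding a fixed multiple of (15) removes the negative term, so $\mathcal E_{\rm unif}\ge c\,(r^{1-\omega_I}+\sqrt r)/p$.

For Theorem 2, we have $r^{1-\omega_n}/p\ge cn^{-\omega_n}/\log n$, and the bound $cn^{-1/2}$ was shown above. For Theorem 3(c), let $b\uparrow1$. ∎
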